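# On the quasi-optimality of stationary points for a one-dimensional nonlinear parabolic boundary control problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider box-constrained boundary control of a one-dimensional semilinear heat equation with nonlinear boundary conditions. The nonlinearities are smooth, and their derivatives are bounded from above. The objective is the squared $L^2$ distance of the final state from a target, plus a quadratic control cost with weight $\lambda\ge0$. Although the problem is nonconvex, we prove that the value of every stationary control is at most a constant factor times the global minimum. The factor depends on the state equation and the control bounds, but neither on the target nor on $\lambda$. No smallness assumption and no second order condition is needed. A safeguarded SQP method therefore approaches this level from every admissible starting control. The proof rests on a stability property of Green's formula under large changes of the coefficients. Examples show that the factor cannot in general be one, and that on a disc, with nonconstant control bounds, no such factor need exist.

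**AMS subject classification:** 49K20, 49M15, 35B50, 90C26

**Keywords:** optimal control, semilinear parabolic equation, global optimality, maximum principle, SQP method

## 1 Introduction

The local convergence of Lagrange–Newton–SQP methods for parabolic control problems is well understood. Goldberg and Tröltzsch [8] proved quadratic convergence for the heat equation with a nonlinear boundary condition, terminal observation and box constraints. General semilinear equations were treated by Tröltzsch [19], and quasilinear ones by Hoppe and Neitzel [10]. Casas and Mateos [5] obtain quadratic convergence under no-gap second order conditions and strict complementarity. All these results concern a neighborhood of a given local solution.

In the one-dimensional test of [8], with $\lambda=10^{-3}$, the method converged from a distant starting point. The authors point out that a globalization is needed in general. Standard globalizations, however, guarantee only stationarity. They leave open how the computed control compares with the best one. If a solver stops with a certain misfit, could another control make the misfit a million times smaller?

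The closest work known to us concerns elliptic equations. Ahmad Ali, Deckelnick and Hinze [1] show that a stationary control is globally optimal if its adjoint state lies below an explicit threshold. This threshold tends to zero with the regularization parameter. Pighin [15] constructs targets with several global minimizers, and targets with local minimizers that are not global. In the theory of inverse problems, spurious stationary points are excluded by the tangential cone condition of Hanke, Neubauer and Scherzer [9], which is a local restriction on the nonlinearity. We know of no earlier bound for the value of all stationary points of a nonlinear parabolic boundary control problem that holds for large data, uniformly in the target and the regularization parameter.

This paper has two main points. The first is such a bound in one space dimension (Theorem 6.1). The second is the linear result behind it (Theorem 5.2). If a forward and a backward parabolic equation have *different* coefficients, Green's formula still holds up to a relative error $\theta<1$, however large the difference is. The number $\theta$ does not depend on the two solutions.

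The qualitative background is the oscillation theory and total positivity of one-dimensional diffusion; see Angenent [2] and Karlin and McGregor [11]. We need a quantitative statement that is uniform in the number of oscillations, and we derive it from maximum principles for two potentials. Potentials of this kind are familiar from Darboux transformations [14], and the first has a discrete counterpart in the theory of dimers [12]. We also use Rockafellar's decomposition into elementary vectors [18].

Let $\Omega=(0,1)$, $\Gamma=\{0,1\}$, $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\Gamma$. The problem is to *minimize*

$$J(u)=\frac12\|y(T,\cdot)-y_T\|_{L^2(\Omega)}^2+\frac\lambda2\|u\|_{L^2(\Sigma)}^2\tag{1.1}$$

subject to

$$\begin{array}{rcll}y_t&=&y_{xx}+f(y)&\text{in }Q\\ y(0,x)&=&y_0(x)&\text{in }\Omega\\ \partial_ny&=&b(x,y)+u&\text{on }\Sigma\end{array}\tag{1.2}$$

and

$$u\in U_{ad}=\{u\in L^\infty(\Sigma)\mid u_a\le u\le u_b\text{ a.e.}\}.\tag{1.3}$$

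We assume throughout that $T>0$, $\lambda\ge0$, $y_0\in C(\bar\Omega)$, $y_T\in L^2(\Omega)$, and that $u_a\le u_b$ belong to $L^\infty(\Sigma)$. The functions $f$, $b(0,\cdot)$ and $b(1,\cdot)$ have locally Lipschitz second derivatives, and their first derivatives are bounded from above. This includes the problem of [8] in dimension one. An insulated end is obtained by taking $b=u_a=u_b=0$ there.

Put $J^*=\inf_{U_{ad}}J$. We shall find a constant $\Lambda$, independent of $y_T$ and $\lambda$, such that

$$J(\bar u)\le\Lambda J^*\qquad\text{for every stationary control }\bar u.$$

The estimate is most informative when $J^*$ is small, that is, for nearly reachable targets and small $\lambda$. We make no attempt to optimize $\Lambda$, which may be large.

## 2 The parabolic initial–boundary value problems

Solutions are understood in the weak sense in $W(0,T)=\{y\in L^2(0,T;H^1(\Omega))\mid y_t\in L^2(0,T;H^1(\Omega)')\}$. We put $Y=W(0,T)\cap C(\bar Q)$. The following facts are standard; see [17] and [20, Chapter 5].

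**Lemma 2.1** *For each $u\in L^\infty(\Sigma)$, problem (1.2) has a unique solution $y(u)\in Y$. The map $u\mapsto y(u)$ is of class $C^2$ from $L^\infty(\Sigma)$ to $Y$. On $U_{ad}$ it is bounded and Lipschitz, with constants depending only on $T$, $f$, $b$ and an upper bound for $|y_0|$, $|u_a|$, $|u_b|$.*

For a function $\gamma$ on $\Sigma$, extended by zero to $\mathbb R\times\Gamma$, define

$$[\gamma]=\sup_{\tau>0}\tau^{-1/2}\sum_{\xi\in\Gamma}\int_{\mathbb R}|\gamma(t+\tau,\xi)-\gamma(t,\xi)|\,dt.$$

Bounded functions with finite $[\cdot]$ are closed under products and under composition with Lipschitz functions, with the obvious bounds.

**Lemma 2.2** *Let $\eta_t=\eta_{xx}+\gamma_Q$, $\partial_n\eta=\gamma_\Sigma$ and $\eta(0)=\eta_0$, where $|\gamma_Q|,|\gamma_\Sigma|,|\eta_0|\le R$. Then $[\eta|_\Sigma]\le C(T)R$. If, in addition, $\eta_0$ is constant and $[\gamma_\Sigma]\le R$, then $\|\eta_t\|_{L^1(Q)}\le C(T)R$.*

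*Proof:* The Neumann heat kernel $N(t,x,x')$ is symmetric, and for $0<t\le T$ it satisfies

$$0\le N\le Ct^{-1/2},\qquad|N_t|\le Ct^{-3/2},\qquad\int_\Omega N\,dx=1,\qquad\int_\Omega|N_t|\,dx\le Ct^{-1}.$$

Split $\eta$ into the contributions of the three data. Each is bounded by $CR$. Between the times $t$ and $t+\tau\le T$, the contributions of $\gamma_Q$ and $\gamma_\Sigma$ change by at most $CR\sqrt\tau$. That of $\eta_0$ changes by at most $CR\min(1,\tau/t)$. Integration in $t$ gives the first assertion.

For the second, the contribution of $\eta_0$ is constant, and that of $\gamma_Q$ has a time derivative of norm at most $CR$ in $L^2(Q)$. The contribution of $\gamma=\gamma_\Sigma(\cdot,\xi)$ has, for $x\in\Omega$, the time derivative

$$N(t,x,\xi)\gamma(t)+\int_0^tN_t(\tau,x,\xi)\big(\gamma(t-\tau)-\gamma(t)\big)\,d\tau.$$

Its norm in $L^1(Q)$ is at most $TR+CR\int_0^T\tau^{-1/2}d\tau$. □

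For coefficients $(a,\beta)\in L^\infty(Q)\times L^\infty(\Sigma)$ we consider the forward and backward systems

$$z_t=z_{xx}+az,\qquad\partial_nz+\beta z=v,\qquad z(0)=z_0,\tag{2.1}$$

$$-p_t=p_{xx}+ap,\qquad\partial_np+\beta p=0,\qquad p(T)=p_T.\tag{2.2}$$

The initial value $z_0$ will always be a real constant. Green's formula reads

$$\int_\Omega p_Tz(T)=z_0\int_\Omega p(0)+\int_\Sigma pv.\tag{2.3}$$

By the energy estimate, $z$ and $p$ converge in $W(0,T)$ if $v$ and $p_T$ converge in $L^2$ and the coefficients converge boundedly almost everywhere.

We work in the convex class

$$\mathcal C_B=\{(a,\beta)\mid|a|\le B,\ |\beta|\le B,\ [\beta]\le B\}.$$

Coefficients are called *regular* if they are of class $C^\infty$ on $\bar Q$ and $\bar\Sigma$ and vanish for $t$ near $0$ and $T$. In that case $z,p\in C^\infty(\bar Q)$ whenever $v\in C_c^\infty(\Sigma)$ and $p_T\in C_c^\infty(\Omega)$. Moreover, the Green function $G(t,x;t',x')$ is continuous for $t'<t$ and $x,x'\in\bar\Omega$, and

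$$0\le G(t,x;t',x')\le C(t-t')^{-1/2}\exp\Big(-\frac{(x-x')^2}{C(t-t')}\Big);\tag{2.4}$$

see [13, Chapter IV] and [6]. We put $G=0$ for $t\le t'$.

**Lemma 2.3** *Let $(a,\beta)\in\mathcal C_B$ be regular, and let $h$ solve (2.1) with $v=0$ and $z_0=1$. Then $h>0$, and $g=h_x/h$ satisfies $\|g_x\|_{L^1(Q)}\le C(B,T)$.*

*Proof:* The function $\bar h=\exp\big(B(x-\frac12)^2+(3B+B^2)t\big)$ is a supersolution and $1/\bar h$ is a subsolution. Hence $1/\bar h\le h\le\bar h$. The first part of Lemma 2.2 bounds $[h|_\Sigma]$ and therefore $[\beta h]$. The second part then bounds $\|h_t\|_{L^1(Q)}$. The energy estimate bounds $\|h_x\|_{L^2(Q)}$. Now use $g_x=h_t/h-a-h_x^2/h^2$. □

## 3 First order optimality conditions

Let $\bar u\in U_{ad}$ and $\bar y=y(\bar u)$. The *adjoint state* $\bar p$ solves (2.2) with $p_T=\bar y(T)-y_T$ and the *tangent coefficients*

$$a=f'(\bar y),\qquad\beta=-b_y(x,\bar y).\tag{3.1}$$

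Then $J'(\bar u)v=\int_\Sigma(\bar p+\lambda\bar u)v$. We measure the violation of the variational inequality by

$$\chi(\bar u)=\max_{u\in U_{ad}}\int_\Sigma(\bar p+\lambda\bar u)(\bar u-u)\ \ge0.\tag{3.2}$$

The maximum is attained by taking $u=u_a$ where $\bar p+\lambda\bar u>0$, and $u=u_b$ elsewhere. The control $\bar u$ is *stationary* if $\chi(\bar u)=0$. Since the constraints are pointwise,

$$\int_\Sigma\big((\bar p+\lambda\bar u)(u-\bar u)\big)^-\le\chi(\bar u)\qquad\forall u\in U_{ad},\tag{3.3}$$

where $s^-=\max(-s,0)$.

For a second control $u\in U_{ad}$, the difference $z=y(u)-\bar y$ solves (2.1) exactly, with $v=u-\bar u$, $z_0=0$ and the *secant coefficients*

$$\tilde a=\int_0^1f'(\bar y+sz)\,ds,\qquad\tilde\beta=-\int_0^1b_y(x,\bar y+sz)\,ds.\tag{3.4}$$

If (3.1) and (3.4) coincided, (2.3) would show that stationary controls are globally optimal. We measure the difference of two pairs of coefficients by

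$$d=\|\tilde a-a\|_{L^1(0,T;W^{1,1}(\Omega))}+\|\tilde\beta-\beta\|_{L^\infty(\Sigma)}.\tag{3.5}$$

**Lemma 3.1** *There are constants $B$ and $c_1$, depending only on the quantities named in Lemma 2.1, such that for all $\bar u,u\in U_{ad}$ the pairs (3.1) and (3.4) belong to $\mathcal C_B$, and $d\le c_1\|u-\bar u\|_{L^\infty(\Sigma)}$.*

*Proof:* The states are uniformly bounded. Lemma 2.2 bounds $[y(u)|_\Sigma]$ uniformly on $U_{ad}$, which gives $B$. Furthermore,

$$|\tilde a-a|\le C|z|,\qquad|(\tilde a-a)_x|\le C(|z_x|+|z||\bar y_x|),\qquad|\tilde\beta-\beta|\le C|z|.$$

Thus $d\le C\|z\|_Y$, and Lemma 2.1 applies. □

## 4 Two maximum principles

In this section $(a,\beta)\in\mathcal C_B$ is regular, and $z$, $p$ solve (2.1), (2.2) with these same coefficients and with $v\in C_c^\infty(\Sigma)$, $p_T\in C_c^\infty(\Omega)$. We draw $x$ horizontally and $t$ vertically, so that $Q$ has two *walls*, a *bottom* and a *top*.

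The differential equations give $(pz)_t=(pz_x-p_xz)_x$. Hence the pair $(p,z)$ has a *potential* $F$, unique up to a constant, with

$$F_x=pz,\qquad F_t=pz_x-p_xz.\tag{4.1}$$

The boundary conditions give

$$F_t=-pv\ \text{ on the left wall},\qquad F_t=pv\ \text{ on the right wall}.\tag{4.2}$$

Let $\Pi$ be the union of the two closed walls and the top.

**Lemma 4.1** *$F$ attains its maximum and its minimum over $\bar Q$ on $\Pi$.*

*Proof:* Changing the sign of $z$ exchanges the two assertions, so we treat the maximum. The boundary conditions will not be used.

Let $h$ be as in Lemma 2.3. Let $h^*$ be a smooth positive solution of the backward differential equation on $\bar Q$, obtained for instance by extending $a$ and solving a Cauchy problem. Replace $z$ by $z-\alpha h$ and $p$ by $p-\alpha^*h^*$. The initial value of $z$ remains constant. The potentials, normalized at one point, converge uniformly as $(\alpha,\alpha^*)\to0$. By Sard's theorem, applied to $z/h$, $p/h^*$ and $(z/h,p/h^*)$, we may therefore assume that $z_0\ne0$ and that zero is a regular value in $Q$ of $z$, of $p$ and of $(z,p)$.

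Suppose that the maximum is attained at $(t_0,x_0)$ with $0\le t_0<T$ and $0<x_0<1$. From (4.1),

$$F_t=-F_{xx}+2\frac{z_x}zF_x\ \text{ where }z\ne0,\qquad F_t=F_{xx}-2\frac{p_x}pF_x\ \text{ where }p\ne0.$$

If $z(t_0,x_0)\neq0$, the strong maximum principle [16, Chapter 3] for the first equation makes $F$ constant on a small rectangle above that point. Then $p$ vanishes on an open set, which is excluded. Thus $z(t_0,x_0)=0$, and in particular $t_0>0$. The second equation shows in the same way that $p(t_0,x_0)=0$.

At this common zero we have $z_t=z_{xx}$ and $p_t=-p_{xx}$. Differentiation of (4.1) gives $F_x=F_{xx}=0$ and

$$F_{tt}=p_tz_x-p_xz_t,\qquad F_{xxxx}=3(p_{xx}z_x+p_xz_{xx})=-3F_{tt}.$$

At a maximum we must have $F_{tt}\le0$, $F_{xxx}=0$ and $F_{xxxx}\le0$. Hence $F_{tt}=0$. But $F_{tt}$ is, up to sign, the Jacobian of $(z,p)$, which does not vanish. □

Let $q$ be a potential of the pair $(p,h)$. By (4.2), $q$ is constant on each wall, and the two constants differ by $\int_\Omega p(0)$. Fix $t_1\in(0,T]$ and assume one of the following conditions:

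**(A)** On at least one wall, $v=0$ for $t<t_1$.

**(B)** $\int_\Omega p(0)=0$.

In either case we can choose the additive constant in $q$ so that

$$q=0\ \text{ on at least one wall},\qquad qv=0\ \text{ on both walls for }t\le t_1.\tag{4.3}$$

With this choice, put $\zeta=z/h$ and define the second potential $\hat F=F-q\zeta$. Direct calculation gives

$$\zeta_t=\zeta_{xx}+2g\zeta_x,\qquad q_t=-q_{xx}+2gq_x,\tag{4.4}$$

$$F_x=q_x\zeta,\qquad\hat F_x=-q\zeta_x,\qquad\hat F_t=q_x\zeta_x-q\zeta_t.\tag{4.5}$$

Since $\partial_n\zeta=v/h$, condition (4.3) implies that $\hat F_x=0$ on both walls for $t\le t_1$.

**Lemma 4.2** *Under (A) or (B), we have $\min_{\bar Q}F\le\hat F\le\max_{\bar Q}F$ on $[0,t_1]\times\bar\Omega$.*

*Proof:* Again it suffices to prove the upper bound. At $t=0$ the function $\zeta$ is constant, hence so is $\hat F$. This constant is a value of $F$, because $q$ vanishes on one wall.

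Suppose that the maximum of $\hat F$ exceeds that of $F$, and take a maximum point $(t_0,x_0)$ with $t_0$ minimal. Then $t_0>0$. Also $q(t_0,x_0)\ne0$, since otherwise $\hat F=F$ there. Near such a point, (4.4) and (4.5) yield

$$\hat F_t=\hat F_{xx}+2\Big(g-\frac{q_x}q\Big)\hat F_x.$$

If $x_0\in\Omega$, the strong maximum principle produces earlier maximum points, which is impossible. So all maximum points at time $t_0$ lie on the walls. There Hopf's boundary lemma [16, Chapter 3] contradicts $\hat F_x=0$. □

Together the two potentials control the product $pz$ on the walls. We write $\operatorname{osc}F=\max_{\bar Q}F-\min_{\bar Q}F$.

**Lemma 4.3** *There is $K_0=K_0(B,T)\ge1$ such that, under (A) or (B),*

$$\Big|\int_{t'}^{t''}(pz)(t,\xi)\,dt\Big|\le K_0\operatorname{osc}F\qquad\text{for }\xi\in\Gamma,\ 0\le t'<t''\le t_1.$$

*Proof:* Put $\omega=\operatorname{osc}F$ and normalize $F$ so that $|F|\le\omega/2$. By Lemma 4.2, the functions $S=F+\hat F$ and $D=F-\hat F=q\zeta$ are bounded in modulus by $\omega$ for $t\le t_1$. From (4.4) and (4.5),

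$$S_{xx}=q_{xx}\zeta-q\zeta_{xx}=2gD_x-D_t,$$

and $S_x=pz$ on the walls. Multiply by $1-x$ and integrate over $\Omega$. Integration by parts gives

$$(pz)(t,0)=S(t,1)-S(t,0)+\frac d{dt}\int_\Omega(1-x)D\,dx+2(gD)(t,0)+2\int_\Omega\big((1-x)g\big)_xD\,dx.$$

We have $|g(t,0)|=|\beta(t,0)|\le B$, and therefore $|g(t,x)|\le B+\|g_x(t)\|_{L^1(\Omega)}$. Integration in $t$ yields the bound

$$\big(1+2T+4BT+4\|g_x\|_{L^1(Q)}\big)\,\omega,$$

and Lemma 2.3 applies. For the right wall, use the weight $x$. □

## 5 Stability of Green's formula

Lemma 4.3 bounds signed integrals, whereas we need the integral of $|pz|$. We obtain it by decomposing $(p,z)$ into pairs whose product has a known sign on the walls. Until the proof of Theorem 5.2, all coefficients are regular and belong to $\mathcal C_B$.

Fix finitely many distinct *sources* $\sigma_i\in\Sigma$ and *sinks* $x_j\in\Omega$. We consider solutions with *point data*,

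$$z=z_0h+\sum_iv_i\,G(\cdot\,;\sigma_i),\qquad p=\sum_j\phi_j\,G(T,x_j;\cdot).\tag{5.1}$$

Let $E$ be the index set consisting of the sources, the sinks, and one further element $*$, which stands for the bottom of $Q$. We order $E$ counterclockwise around $Q$: first $*$, then up the right wall, leftwards along the top, and down the left wall. Define $\mathbf z,\mathbf p\in\mathbb R^E$ as follows.

| | at $\sigma_i$ | at $*$ | at $x_j$ |
|---|---|---|---|
| $\mathbf z$ | $v_i$ | $z_0$ | $-z(T,x_j)$ |
| $\mathbf p$ | $p(\sigma_i)$ | $\int_\Omega p(0)$ | $\phi_j$ |

These vectors determine $z$ and $p$, and they range over two subspaces $\mathcal Z$ and $\mathcal P$ of $\mathbb R^E$. By (2.3) and a count of dimensions, $\mathcal Z=\mathcal P^\perp$.

The *charge* of $(p,z)$ is the vector $w$ with entries $w_k=\mathbf p_k\mathbf z_k$. Its entries sum to zero. We write $|w|_1=\sum|w_k|$ and denote the unit vectors of $\mathbb R^E$ by $\delta_k$. For point data, (A) means that on one wall $v_i=0$ for all sources before $t_1$, and (B) means $\mathbf p_*=0$. Let $n=-1$ on the left wall and $n=1$ on the right wall.

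**Lemma 5.1** *Let $(p,z)$ have point data and charge $w$.*

*(i) For bounded $V\in L^1(0,T;W^{1,1}(\Omega))$ we have $\big|\int_QVpz\big|\le\|V\|_{L^1(0,T;W^{1,1}(\Omega))}|w|_1$.*

*(ii) If $w=0$, then $pz=0$ a.e. on $\Sigma$.*

*(iii) If $w=\delta_k-\delta_l$ with $k\ne l$, then $npz\ge0$ a.e. on the part of $\Sigma$ lying on the counterclockwise arc from $k$ to $l$, and $npz\le0$ a.e. on the rest of $\Sigma$.*

*(iv) If $w=\delta_k-\delta_l$ and (A) or (B) holds, then $\int_{\Sigma\cap\{t<t_1\}}|pz|\le4K_0$.*

*Proof:* Replace the Dirac masses in (5.1) by smooth nonnegative bumps with shrinking supports. Give each source bump the integral one. Normalize the bump $\rho$ at $x_j$ by $\int_\Omega\rho\,h(T)=h(T,x_j)$. By (2.3), the resulting solutions $(p^\nu,z^\nu)$ satisfy $\int_\Omega p^\nu(0)=\mathbf p_*$. Thus (B) is preserved. Condition (A) holds for large $\nu$ if $t_1$ is replaced by any smaller time.

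By (2.4), $p^\nu\to p$ and $z^\nu\to z$ locally uniformly away from the sinks and the sources, respectively. Also $z^\nu\to z$ in $L^1(\Sigma)$, and hence $p^\nu z^\nu\to pz$ in $L^1(\Sigma)$.

Let $F^\nu$ be the potentials with $F^\nu(0,0)=0$. Let $I$ be the smallest interval containing all partial sums of $w$, taken in the above order. Its length is at most $|w|_1/2$. We follow $F^\nu$ counterclockwise around $Q$, using (4.1) and (4.2). Across the bottom it changes by $w_*$. Between the bumps it is constant. Across the bump with index $k$ it changes by $w_k+o(1)$, and it does so monotonically up to an error $o(1)$. Thus its values on $\Pi$ lie within $o(1)$ of $I$. By Lemma 4.1 the same holds on $\bar Q$.

Let $t\in(0,T)$ be different from all source times. Then $F^\nu(t,\cdot)$ converges in $C^1(\bar\Omega)$ to a function $F(t,\cdot)$ with values in $I$ and with $F_x=pz$. Its values at $x=0$ and $x=1$ are the partial sums of $w$ belonging to these two boundary points.

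For (i), subtract the midpoint of $I$ from $F$ and integrate $\int_\Omega VF_x\,dx$ by parts. The result is at most $\frac14|w|_1(2\|V(t)\|_{L^\infty}+\|V_x(t)\|_{L^1})$ in modulus, and $\|V(t)\|_{L^\infty}\le\|V(t)\|_{W^{1,1}}$.

In (ii), the interval $I$ is a point, so $F_x=0$.

In (iii), the partial sums take only two values. At wall points on the arc from $k$ to $l$, the function $F$ equals $\max I$. At the other wall points it equals $\min I$. This determines the sign of $\partial_nF=npz$.

In (iv), we may assume $k\ne l$ by (ii). By (iii), the two walls split into at most four intervals on which $pz$ has one sign. Apply Lemma 4.3 on each of them and pass to the limit, using $\limsup\operatorname{osc}F^\nu\le1$. □

We recall two facts from linear algebra. A nonzero vector of a subspace of $\mathbb R^E$ is *elementary* if its support is minimal among the supports of nonzero vectors of that subspace.

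**(E1)** Every vector $\mathbf x$ of a subspace is a finite sum of elementary vectors $\mathbf x^m$ without cancellation: $|\mathbf x_k|=\sum_m|\mathbf x^m_k|$ for all $k$. See [18].

**(E2)** If $\mathbf p\in\mathcal P$ is elementary with support $E'$, then every $w$ supported in $E'$ with sum zero is the charge of $(p,z)$ for some $z$. The same holds with the roles of $p$ and $z$ exchanged.

To see (E2), note that by minimality the vectors of $\mathcal P$ supported in $E'$ are the multiples of $\mathbf p$. Since $\mathcal Z=\mathcal P^\perp$, the restrictions to $E'$ of the vectors of $\mathcal Z$ fill the whole hyperplane orthogonal to $\mathbf p$.

**Theorem 5.1** *Every pair $(p,z)$ with point data and charge $w$ satisfies*

$$\int_\Sigma|pz|\le16K_0\,|w|_1.\tag{5.2}$$

The constant does not depend on the number or the positions of the sources and sinks.

*Proof:* *Step 1.* We show that $\int_\Sigma|pz|\le16K_0$ if $w=\delta_k-\delta_*$ with $k\neq *$.

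Decompose $\mathbf z$ by (E1). With $p$ fixed, the summands have charges $c_m(\delta_k-\delta_*)$, where $c_m\ge0$ and $\sum c_m=1$. Those with $c_m=0$ contribute nothing, by Lemma 5.1(ii). After scaling, we may therefore assume that $\mathbf z$ is elementary.

If the support of $\mathbf z$ contains sources on at most one wall, Lemma 5.1(iv) applies with (A) and $t_1=T$. Otherwise let $l$ and $r$ be the earliest sources in this support on the left and on the right wall, with times $t_l$ and $t_r$. By (E2) there are $p^1$ and $p^2$ such that $(p^1,z)$ has charge $\delta_l-\delta_*$ and $(p^2,z)$ has charge $\delta_*-\delta_r$.

The pairs $(p-p^1,z)$ and $(p^1+p^2,z)$ have charges $\delta_k-\delta_l$ and $\delta_l-\delta_r$. Since $\mathbf z_*\ne0$, both satisfy (B). Hence

$$\int_\Sigma|(p-p^1)z|\le4K_0,\qquad\int_\Sigma|(p^1+p^2)z|\le4K_0.$$

It remains to estimate $p^1z$. On the left wall before $t_l$, its modulus has integral at most $4K_0$, by (A) with $t_1=t_l$. The same holds on the right wall before $t_r$. The rest of $\Sigma$ lies outside both the arc from $l$ to $*$ and the arc from $*$ to $r$. There $p^1z$ and $p^2z$ have the same sign by Lemma 5.1(iii), so $|p^1z|\le|(p^1+p^2)z|$. The four contributions add up to at most $16K_0$.

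*Step 2.* For a general pair, decompose $\mathbf p$ by (E1). The norms $|w|_1$ add up, so we may assume that $\mathbf p$ is elementary, with support $E'$. Put $o=*$ if $*\in E'$, and otherwise choose any $o\in E'$.

For $k\in E'\setminus\{o\}$, (E2) provides $z^k$ such that $(p,z^k)$ has charge $\delta_k-\delta_o$. The pair $(p,z-\sum w_kz^k)$ has charge zero. Thus $pz=\sum w_k\,pz^k$ a.e. on $\Sigma$. Each $pz^k$ has norm at most $16K_0$ in $L^1(\Sigma)$. This follows from Step 1 if $o=*$, and from Lemma 5.1(iv) with (B) otherwise. □

Now let $(a,\beta)$ and $(\tilde a,\tilde\beta)$ be two regular pairs in $\mathcal C_B$, with distance $d$ as in (3.5). The next lemma turns a backward solution for the first pair into one for the second. The values at the sources and sinks change only by bounded positive factors.

**Lemma 5.2** *Let $p$ be the backward solution for $(a,\beta)$ with point data $\phi_j$, and put $\kappa=16K_0d$. There are numbers $m_k\in[e^{-\kappa},e^\kappa]$, indexed by the sources and sinks, such that the backward solution $\tilde p$ for $(\tilde a,\tilde\beta)$ with point data $m_{x_j}\phi_j$ satisfies $\tilde p(\sigma_i)=m_{\sigma_i}p(\sigma_i)$ for all $i$.*

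*Proof:* Join the two pairs by a line segment with parameter $s\in[0,1]$. Let $G_s$ be the Green functions along it, and let $H_s$ be the matrix with entries $G_s(T,x_j;\sigma_i)$. By Duhamel's formula and (2.4), $H_s$ is continuously differentiable in $s$, and for all vectors $\phi$ and $v$,

$$\phi\cdot\dot H_sv=\int_Q(\tilde a-a)p_sz_s-\int_\Sigma(\tilde\beta-\beta)p_sz_s.$$

Here $p_s$ and $z_s$ are given by (5.1) with $G_s$ and $z_0=0$. Lemma 5.1(i) and Theorem 5.1 imply

$$|(\dot H_s^\top\phi)\cdot v|\le\kappa\sum_i|(H_s^\top\phi)_i||v_i|+\kappa\sum_j|\phi_j||(H_sv)_j|.$$

As a function of $v$, the right-hand side is the support function of the compact convex set

$$\{\pi-H_s^\top\psi\ :\ |\pi_i|\le\kappa|(H_s^\top\phi)_i|,\ |\psi_j|\le\kappa|\phi_j|\ \text{ for all }i,j\}.$$

This set therefore contains $\dot H_s^\top\phi$. In other words,

$$\Psi(s,\phi)=\{\psi\ :\ |\psi_j|\le\kappa|\phi_j|,\ |(\dot H_s^\top\phi+H_s^\top\psi)_i|\le\kappa|(H_s^\top\phi)_i|\ \text{ for all }i,j\}$$

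is nonempty. The map $\Psi$ has compact convex values, a closed graph and linear growth. By the existence theorem for upper semicontinuous differential inclusions [3, Chapter 2, §1], the inclusion $\dot\phi\in\Psi(s,\phi)$ has an absolutely continuous solution on $[0,1]$ that starts at the given data.

Every component $\eta$ of $\phi(s)$ or of $H_s^\top\phi(s)$ satisfies $|\dot\eta|\le\kappa|\eta|$. By Gronwall's inequality, $\eta(1)=m\,\eta(0)$ with $m\in[e^{-\kappa},e^\kappa]$. □

**Theorem 5.2** *For all $B,T>0$ there is a constant $K$ with the following property. Let $(a,\beta),(\tilde a,\tilde\beta)\in\mathcal C_B$ have finite distance $d$. Let $p$ solve (2.2) with the coefficients $(a,\beta)$ and $p_T\in L^2(\Omega)$. Let $z$ solve (2.1) with the coefficients $(\tilde a,\tilde\beta)$, $z_0=0$ and $v\in L^2(\Sigma)$. Then*

$$\Big|\int_\Omega p_Tz(T)-\int_\Sigma pv\Big|\le\tanh(Kd)\Big(\int_\Omega|p_Tz(T)|+\int_\Sigma|pv|\Big).\tag{5.3}$$

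*Proof:* First take regular coefficients and point data. Green's formula for $z$ and the solution $\tilde p$ of Lemma 5.2 gives

$$\sum_jm_{x_j}\phi_jz(T,x_j)=\sum_im_{\sigma_i}p(\sigma_i)v_i.$$

Divide by $\cosh\kappa$ and use $|m_k/\cosh\kappa-1|\le\tanh\kappa$. This proves (5.3) for point data, with sums in place of integrals.

Continuous data with compact support in $\Sigma$ and $\Omega$ follow by Riemann sums, since both Green functions are uniformly continuous on the product of the supports. Data in $L^2$ follow by density.

Finally, let the coefficients be general. Multiply them by the indicator function of $[2\varepsilon,T-2\varepsilon]$, reflect $a$ and $\tilde a$ evenly at $x=0$ and $x=1$, and mollify with radius $\varepsilon$. This yields regular pairs in $\mathcal C_{B'}$, where $B'=(1+4\sqrt T)B$. They converge boundedly almost everywhere, and their distances satisfy $\limsup d_\varepsilon\le d$. The solutions converge in $W(0,T)$. Hence (5.3) holds with $K=16K_0(B',T)$. □

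With the factor $1$ in place of $\tanh(Kd)$, estimate (5.3) would be the triangle inequality. The next section depends on the factor being strictly smaller than one for every finite $d$.

## 6 Quasi-optimality and the SQP method

**Theorem 6.1** *Consider (1.1)–(1.3) under the assumptions of Section 1. There is a constant $c$, depending only on $T$, $f$, $b$ and an upper bound for $|y_0|$, $|u_a|$, $|u_b|$, such that*

$$J(\bar u)\le\cosh^2\big(c\|u-\bar u\|_{L^\infty(\Sigma)}\big)\,\big(J(u)+2\chi(\bar u)\big)\tag{6.1}$$

*for all $y_T\in L^2(\Omega)$, all $\lambda\ge0$ and all $\bar u,u\in U_{ad}$. In particular, every stationary control $\bar u$ satisfies*

$$J(\bar u)\le\Lambda J^*,\qquad\Lambda=\cosh^2\big(c\|u_b-u_a\|_{L^\infty(\Sigma)}\big).\tag{6.2}$$

*Proof:* We use the notation of Section 3, with $v=u-\bar u$ and $p_T=\bar y(T)-y_T$. Put $c=Kc_1$ and $\theta=\tanh(c\|v\|_{L^\infty(\Sigma)})$. By Lemma 3.1 and Theorem 5.2, there is $\rho\in[-\theta,\theta]$ with

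$$\int_\Omega p_Tz(T)-\int_\Sigma\bar pv=\rho\Big(\int_\Omega|p_Tz(T)|+\int_\Sigma|\bar pv|\Big).$$

Let $X$ be the disjoint union of $\Omega$ and $\Sigma$. Define a function $m$ on $X$ by

$$m=1-\rho\operatorname{sign}(p_Tz(T))\ \text{ on }\Omega,\qquad m=1+\rho\operatorname{sign}(\bar pv)\ \text{ on }\Sigma.$$

Then $|m-1|\le\theta<1$ and $\int_\Omega m\,p_Tz(T)=\int_\Sigma m\,\bar pv$.

Introduce the residuals $\bar r=(\bar y(T)-y_T,\sqrt\lambda\,\bar u)$ and $r=(y(u)(T)-y_T,\sqrt\lambda\,u)$ in $L^2(X)$. Thus $J(\bar u)=\frac12\int_X\bar r^2$ and $J(u)=\frac12\int_Xr^2$. Since $0<m<2$, inequality (3.3) gives

$$\int_Xm\,\bar r(r-\bar r)=\int_\Sigma m\,(\bar p+\lambda\bar u)v\ge-2\chi(\bar u).$$

Using $m\bar rr\le\frac12m^2\bar r^2+\frac12r^2$, we obtain

$$\frac12\int_X(2m-m^2)\,\bar r^2\le J(u)+2\chi(\bar u).$$

Finally, $2m-m^2=1-(m-1)^2\ge1-\theta^2=\cosh^{-2}(c\|v\|_{L^\infty(\Sigma)})$. □

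For an arbitrary admissible control, (6.1) encloses the global minimum in terms of its state and its adjoint state:

$$\Lambda^{-1}J(u)-2\chi(u)\le J^*\le J(u).\tag{6.3}$$

Let $\mathcal R=\{y(u)(T)\mid u\in U_{ad}\}$ be the reachable set. The following is immediate from (6.2).

**Corollary 6.1** *Every stationary control $\bar u$ satisfies*

$$\|y(\bar u)(T)-y_T\|_{L^2(\Omega)}^2\le\Lambda\Big(\operatorname{dist}_{L^2}(y_T,\mathcal R)^2+\lambda\max_{u\in U_{ad}}\|u\|_{L^2(\Sigma)}^2\Big).$$

*If $y_T\in\mathcal R$, then the misfit of all stationary controls is $O(\sqrt\lambda)$, and for $\lambda=0$ each of them reaches $y_T$ exactly.*

We turn to the globalization of the SQP method. Given $u_k\in U_{ad}$, let $\hat u_k$ be a maximizer in (3.2). We require of the next iterate $u_{k+1}\in U_{ad}$ only that

$$J(u_{k+1})\le\min_{0\le s\le1}J\big(u_k+s(\hat u_k-u_k)\big).\tag{6.4}$$

Thus an SQP step, computed on all of $U_{ad}$ or on a subset, is accepted if it satisfies (6.4). Otherwise it is replaced by the conditional gradient step on the right-hand side.

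Let $M$ be an upper bound for $J''(u)[v,v]$ over $u\in U_{ad}$ and $v\in U_{ad}-U_{ad}$. The first two derivatives of $u\mapsto y(u)$ solve linear problems with uniformly bounded coefficients, so they are bounded on $U_{ad}$. One can therefore take $M=C(1+\lambda+\|y_T\|_{L^2(\Omega)})$.

**Corollary 6.2** *For every $u_0\in U_{ad}$ and every admissible sequence satisfying (6.4),*

$$J(u_k)\le\Lambda J^*+\frac A{k+4\Lambda},\qquad A=\max\{4\Lambda J(u_0),\,8\Lambda^2M\}.$$

*In particular, if $\lambda=0$ and $y_T\in\mathcal R$, then $\|y(u_k)(T)-y_T\|_{L^2(\Omega)}=O(k^{-1/2})$.*

*Proof:* We adapt the classical argument for convex problems [7]. Put $\varepsilon_k=J(u_k)-\Lambda J^*$. By (6.3), $\chi(u_k)\ge\varepsilon_k/(2\Lambda)$. Hence, for $0\le s\le1$,

$$\varepsilon_{k+1}\le\varepsilon_k-s\chi(u_k)+\frac M2s^2\le\Big(1-\frac s{2\Lambda}\Big)\varepsilon_k+\frac M2s^2.$$

Let $\nu=k+4\Lambda$ and $s=4\Lambda/\nu$. If $\varepsilon_k\le A/\nu$, then $\varepsilon_{k+1}\le A(\nu-1)/\nu^2\le A/(\nu+1)$. The assertion holds for $k=0$, so it follows by induction. □

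## 7 Two examples

**The factor cannot be one.** We use the nonlinear test equation of [8], with the lower control bound changed to zero:

$$y_t=y_{xx},\qquad y(0,x)=0,\qquad y_x(t,0)=0,\qquad y_x(t,1)=u(t)-y(t,1)^2,\qquad0\le u\le1.$$

All states are nonnegative, so the nonlinearity can be modified for $y<-1$ to meet our assumptions. Fix $T>0$ and $\lambda\ge0$, and put

$$P(t,x)=3+4s\cos\pi x+s^4\cos2\pi x,\qquad s=e^{\pi^2(t-T/2)}.$$

This function solves the backward heat equation with homogeneous Neumann conditions. Its trace $P(t,1)=(s-1)^2(s^2+2s+3)$ is nonnegative and has a double zero at $t=T/2$.

Let $u_\varepsilon$ be the indicator function of $[T/2,T/2+\varepsilon]$, with state $y_\varepsilon$. For small $\varepsilon$ we have $0\le y_\varepsilon\le1$. Comparison with the linear problem with Robin coefficient one gives $y_\varepsilon(t,1)\ge c_0\varepsilon$ on $[3T/4,T]$, with $c_0>0$. Therefore, for some $c'>0$,

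$$\int_\Omega P(T)\,y_\varepsilon(T)=\int_0^TP(t,1)\big(u_\varepsilon(t)-y_\varepsilon(t,1)^2\big)\,dt\le C\varepsilon^3-c'\varepsilon^2.$$

Fix $\varepsilon$ so that this is negative, and then $\eta>0$ so that $\int_\Omega(P(T)+\eta)y_\varepsilon(T)<0$.

Take $y_T=-L(P(T)+\eta)$ with $L>0$. The control $\bar u=0$ has the adjoint state $L(P+\eta)$, which is at least $L\eta$ at $x=1$. Thus $\bar u$ is stationary. It is even a strict local minimizer in $L^\infty$, because

$$J(u)-J(0)\ge L\eta\|u\|_{L^1}-C\|u\|_{L^2}^2.$$

Nevertheless $J(u_\varepsilon)-J(0)\to-\infty$ as $L\to\infty$. Hence (6.2) is false with $\Lambda=1$.

**The theorem fails on a disc.** Let $\Omega$ now be the unit disc, with polar angle $\vartheta$. Consider (1.1)–(1.3) with $\Delta y$ in place of $y_{xx}$, $f=0$ and $b(y)=-\arctan y$. We construct $T$, $y_0$, nonconstant bounds $u_a,u_b$, a reachable target, and a control $\bar u$ that misses this target and is stationary for all small $\lambda\ge0$. Then $J^*=O(\lambda)$, while $J(\bar u)$ stays away from zero. The mechanism is the change of sign of a real eigenfunction under rotation, known as a geometric phase [4].

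Call a function *odd* if it changes sign under $x\mapsto-x$. The lowest Neumann eigenvalue $\mu_1$ on odd functions is double. Its normalized eigenfunctions $\psi_\alpha$ are a positive radial factor times $\cos(\vartheta-\alpha)$, and $(\psi_\alpha,\psi_{\alpha'})=\cos(\alpha-\alpha')$.

The Robin coefficient $\beta_\alpha=\varepsilon\big(2-\cos2(\vartheta-\alpha)\big)$ preserves oddness. By first order perturbation theory, for small $\varepsilon\in(0,1/3)$ its lowest eigenvalue $\mu$ on odd functions is simple. By rotation, $\mu$ does not depend on $\alpha$. The normalized eigenfunctions $\psi^\varepsilon_\alpha$ can be chosen to converge uniformly to $\psi_\alpha$ as $\varepsilon\to0$.

Let $v_0=\operatorname{sign}(\cos\vartheta)$ on the set $\Sigma_0=\{t\le1,\ |\cos\vartheta|\ge1/2\}$, and $v_0=0$ elsewhere. Let $z_N$ solve the heat equation with flux $v_0$ and zero initial value. Expansion in eigenfunctions gives $e^{\mu_1T}z_N(T)\to c_0\psi_0$ in $L^2(\Omega)$ as $T\to\infty$, with $c_0>0$.

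Let $\beta$ equal $\beta_0$, $\beta_{\pi/3}$ and $\beta_{2\pi/3}$ on the first, second and last third of $[0,T]$. Let $p$ be the backward solution for this coefficient with $p(T)=-z_N(T)$. As $T\to\infty$,

$$e^{\mu_1T}e^{\mu(T-t)}p(t)\to-c_0\,(\psi_0,\psi^\varepsilon_{2\pi/3})\,(\psi^\varepsilon_{2\pi/3},\psi^\varepsilon_{\pi/3})\,(\psi^\varepsilon_{\pi/3},\psi^\varepsilon_0)\,\psi_0^\varepsilon$$

uniformly on $[0,1]\times\bar\Omega$. The right-hand side tends to $c_0\psi_0/8$ as $\varepsilon\to0$. Fix first $\varepsilon$ and then $T>6$ so that

$$\inf_{\Sigma_0}p\,v_0>0.\tag{7.1}$$

By parabolic smoothing, (7.1) is stable under small changes of $p(2,\cdot)$ in $L^2(\Omega)$. It therefore persists if we smooth the two jumps of $\beta$ over sufficiently short time intervals, which we now do. It also persists under small changes of $p(T)$ in $L^2(\Omega)$.

Let $\bar y$ solve the heat equation with Dirichlet values $(1/\beta-1)^{1/2}$. As its initial value $y_0$ take the harmonic extension of these values at $t=0$. Then $\bar y$ is smooth, $-b'(\bar y)=\beta$ on $\Sigma$, and $\bar y$ is the state of the control $\bar u=\partial_n\bar y-b(\bar y)$. For $L>0$ put

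$$\hat u=\bar u+Lv_0,\qquad u_a=\min(\bar u,\hat u),\qquad u_b=\max(\bar u,\hat u),\qquad y_T=y(\hat u)(T).$$

Since $b$ is bounded, $\bar y(T)-y_T=-Lz_N(T)+O(1)$ as $L\to\infty$. For large $L$ we thus have $\bar y(T)\ne y_T$, and the adjoint state $\bar p$ satisfies (7.1). Every admissible direction $u-\bar u$ vanishes outside $\Sigma_0$ and has the sign of $v_0$ on $\Sigma_0$. Hence $\bar u$ is stationary for all sufficiently small $\lambda\ge0$, as claimed.

Theorem 6.1 allows nonconstant bounds, so it does not extend as stated to two space dimensions. We have not decided whether it also fails there for constant bounds.
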